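\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bz}{\mathbf{z}}

\title{The Price of Solidarity in Fair Division by Contribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the resources grow, or fewer agents claim them, nobody should be worse off. Moulin (1992) showed that the Shapley value satisfies these two solidarity axioms, resource and population monotonicity, when goods are substitutes and money can be transferred. Bei, Lu, Wu and Zhou (2026) dropped both assumptions and proved that each of $n$ agents with concave valuations can still receive a $1/H_n$ fraction of her Shapley value. We study what the two axioms cost in this setting, for divisible goods with free disposal.

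For substitutes valuations, we show that Moulin's theorem survives without money up to constant factors. A rule based on the Shapley value with reserve prices satisfies both axioms exactly and approximates the optimal welfare within a factor of $3.17$.

Beyond substitutes, the cost is polynomial. The best approximation of the Shapley value by a rule satisfying both axioms is exactly $H_n$ for substitutes valuations, $\Theta(\sqrt n)$ for coverage, submodular and subadditive valuations, and exactly $n$ for general concave valuations. The best approximation of the optimal welfare is $\Theta(\sqrt n)$ for subadditive valuations and exactly $n$ for concave valuations. For coverage and submodular valuations it is at least $n^{\Omega(1)}$, with an exponent that we do not determine. All these polynomial lower bounds hold even if money can be transferred.
\end{abstract}

\section{Introduction}\label{sec:intro}

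A funding agency or a computing center divides its resources many times. Budgets rise and fall, and applicants come and go. Two classical axioms describe how a fair rule should respond. \emph{Resource monotonicity}~\cite{MT88} says that nobody loses when the resources grow. \emph{Population monotonicity}~\cite{Thomson83} says that nobody loses when another agent leaves. If the first axiom fails, some agent gains by blocking growth. If the second fails, some agent gains by bringing in additional claimants.

These axioms are a main reason for using the Shapley value in fair division. Moulin~\cite{Moulin92} considered the game in which a coalition is worth the largest welfare that it could generate from all the resources. He showed that, with monetary transfers and enough substitutability between goods, the Shapley value of this game is efficient, gives every agent a fair share, and satisfies both axioms.

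Bei, Lu, Wu and Zhou~\cite{BLWZ26} recently proposed \emph{Shapley value fairness} (SVF) for settings where valuations measure productivity and transfers are impossible. They proved that, for arbitrary concave valuations, some allocation gives every agent a $1/H_n$ fraction of her Shapley value, where $H_n=\sum_{k\le n}1/k$. This is a guarantee for one instance at a time. It leaves open whether the axioms behind the benchmark can be kept.

Consider two projects that share machine time. Project A produces $3$ per unit of time on machine 1 and $2$ on machine 2, and it can use one unit of time in total. Project B produces $2$ per unit of time on machine 1 and cannot use machine 2. Each machine provides one unit of time. Table~\ref{tab:example} shows what happens when the second machine is bought.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Utilities of (A, B) & Machine 1 only & Both machines\\
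\midrule
Maximum welfare & $(3,\,0)$ & $(2,\,2)$\\
Shapley value (needs transfers) & $(2,\,1)$ & $(5/2,\,3/2)$\\
Shapley value divided by $H_2$ & $(4/3,\,2/3)$ & $(5/3,\,1)$\\
\bottomrule
\end{tabular}
\caption{Under welfare maximization, project A is hurt by the new machine.}
\label{tab:example}
\end{table}

The machines are substitutes, and yet full efficiency already conflicts with resource monotonicity. The scaled Shapley value is monotone here, but it gives up a factor of $H_n$ in welfare. This raises two questions. Does the loss have to grow with $n$ when there is no money? And how much fairness and welfare can a monotone rule keep when goods are not substitutes?

\subsection{Our Results}

We consider divisible goods and concave valuations, and we allow a rule to leave goods unallocated. We call a rule \emph{monotone} if it satisfies both axioms exactly. Table~\ref{tab:results} summarizes the results.

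\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Valuations & Shapley ratio & Welfare ratio & Theorems\\
\midrule
Substitutes & $H_n$ & at most $3.17$ & \ref{thm:subst}\\
Coverage, submodular & $\Theta(\sqrt n)$ & between $n^{\Omega(1)}$ and $4\sqrt n$ & \ref{thm:upper}, \ref{thm:lower}, \ref{thm:cov-welfare}\\
Subadditive & $\Theta(\sqrt n)$ & $\Theta(\sqrt n)$ & \ref{thm:upper}, \ref{thm:sub-welfare}\\
Concave & $n$ & $n$ & \ref{thm:concave}\\
\bottomrule
\end{tabular}
\caption{The best worst-case ratios of monotone rules without transfers, with any number of items. Without the axioms, the two ratios are $H_n$ and $1$ in every row. The last three rows also hold with transfers.}
\label{tab:results}
\end{table}

Our first result concerns substitutes valuations. We give an anonymous monotone rule whose welfare ratio is $2\eu/(\eu-1)<3.17$. It sets the reserve price of each item to $1/\eu$ times its least Walrasian price, and gives each agent half of her Shapley value in the game of welfare net of these prices. No money is paid. Mixing it with two other rules gives a single monotone rule that is $3H_n$-SVF and approximates both efficiency and proportionality within constants.

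Our second result concerns subadditive valuations. We replace an agent's marginal contribution by the largest surplus that she could earn at any prices that leave her predecessors a feasible vector of surpluses. This quantity is monotone by construction, but different agents evaluate it at unrelated prices. We prove that the resulting claims exceed feasibility by a factor of at most $4\sqrt n$, which gives a monotone $4\sqrt n$-SVF rule. The order $\sqrt n$ is optimal already for coverage valuations, under either axiom alone.

Third, the polynomial loss is not caused by the Shapley benchmark. It remains when we ask only for welfare. For subadditive valuations the order $\sqrt n$ is again optimal. For coverage valuations we amplify a small failure of monotonicity into a polynomial lower bound by taking tensor powers. For general concave valuations, no monotone rule has a better worst-case ratio than equal division, even with three items.

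\subsection{Related Works}

The axiomatic literature mostly asks whether solidarity is compatible with exact efficiency. Moulin and Thomson~\cite{MT88} proved impossibility results without money. Moulin~\cite{Moulin92} proved impossibility results with money, alongside his positive theorem for substitutes. Babaioff and Feige~\cite{BF19} study another way to share the optimal welfare through transfers. For additive valuations over divisible goods, maximizing the sum or the product of utilities satisfies both axioms~\cite{SS19}. For indivisible goods, Kawase et al.~\cite{KMSS27} show that each axiom is incompatible with Pareto optimality together with envy-freeness up to a fixed number of goods. These works do not give the approximation ratios studied here.

We use several known ideas. The entry $H_n$ in Table~\ref{tab:results} combines the allocation of~\cite{BLWZ26} with Moulin's monotonicity argument, and we include it for completeness. The comparative statics in Lemma~\ref{lem:statics} are standard for substitutes~\cite{GS99,AM02,MS09}. Our reserve prices are motivated by the bound $1+\ln\gamma$ in~\cite{BLWZ26} for linear valuations whose values for an item differ by a factor of at most $\gamma$. Scaled supporting prices are also familiar from posted-price mechanisms~\cite{FGL15}. The counting step in Lemma~\ref{lem:key} resembles the sampling lemma of Karger, Klein and Tarjan~\cite{KKT95}. The proof of Theorem~\ref{thm:sub-welfare} follows the averaging method of Immorlica, Mahdian and Mirrokni~\cite{IMM08} for cross-monotonic cost sharing, with hidden bundles in the spirit of~\cite{DNO14}.

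\section{Preliminaries}\label{sec:prelim}

There is a finite set $M$ of divisible items. A \emph{bundle} is a vector $x\in\R_{\ge0}^M$. Each agent $i$ has a valuation $v_i:\R_{\ge0}^M\to\R_{\ge0}$. Throughout the paper, valuations are concave, continuous and non-decreasing, with $v_i(0)=0$. We write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum.

An \emph{instance} $(N,\omega)$ consists of a finite set of agents and a supply $\omega\in\R_{\ge0}^M$. An \emph{allocation} is a family of bundles $(x_i)_{i\in N}$ with $\sum_i x_i\le\omega$. Let $U(N,\omega)$ be the set of utility vectors $(v_i(x_i))_{i\in N}$ of allocations. This set is compact. It is down-closed in $\R_{\ge0}^N$, because a bundle can be scaled down continuously, and it is then convex by concavity. By separation, for $u\ge0$ and $c>0$,
\begin{equation}\label{eq:sep}
u\in c\cdot U(N,\omega)\quad\Longleftrightarrow\quad
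\lambda\cdot u\le c\cdot\max_{w\in U(N,\omega)}\lambda\cdot w\ \text{ for all }\lambda\in\R_{>0}^N .
\end{equation}

Let $f(S,\omega)$ be the maximum of $\sum_{i\in S}v_i(x_i)$ over allocations of $(S,\omega)$. The \emph{Shapley value} of agent $i$ is
\[
\phi_i(N,\omega)=\E_\pi\bigl[f(S_i^\pi\cup\{i\},\omega)-f(S_i^\pi,\omega)\bigr],
\]
where $S_i^\pi$ is the set of agents before $i$ in a uniformly random order $\pi$ of $N$. We have $\sum_i\phi_i=f(N,\omega)$. Every marginal contribution of $i$ lies in $[0,v_i(\omega)]$, and hence so does $\phi_i$.

\subsection{Rules and Solidarity}

A \emph{rule} on a domain of valuations selects a vector $u(N,\omega)\in U(N,\omega)$ for every instance with valuations in the domain. A \emph{rule with transfers} may select any $u\ge0$ with $\sum_i u_i\le f(N,\omega)$. Thus every rule is also a rule with transfers. A rule is \emph{anonymous} if renaming the agents only renames their utilities.

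\begin{definition}[Solidarity]
A rule, with or without transfers, is
\begin{itemize}
\item \emph{resource monotone} (RM) if $u_i(N,\omega')\le u_i(N,\omega)$ whenever $i\in N$ and $\omega'\le\omega$;
\item \emph{population monotone} (PM) if $u_i(N',\omega)\le u_i(N,\omega)$ whenever $i\in N\subseteq N'$.
\end{itemize}
It is \emph{monotone} if it is both RM and PM.
\end{definition}

\begin{definition}[Approximation Ratios]
A rule, with or without transfers, is \emph{$\alpha(n)$-SVF} if $u_i\ge\phi_i/\alpha(n)$ for every agent in every instance with at most $n$ agents. It is \emph{$\alpha(n)$-efficient} if $\sum_i u_i\ge f(N,\omega)/\alpha(n)$ in every such instance.
\end{definition}

Every $\alpha$-SVF rule is $\alpha$-efficient. A rule with transfers passes the \emph{stand-alone test} if
\begin{equation}\label{eq:standalone}
\sum_{i\in S}u_i(N,\omega)\le f(S,\omega)\qquad\text{for all }S\subseteq N .
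\end{equation}
Every rule without transfers passes this test, and so does every PM rule with transfers. Our welfare lower bounds use no feasibility condition other than~\eqref{eq:standalone}.

\subsection{Valuation Classes and Prices}

The \emph{surplus} of agent $i$ at prices $p\in\R_{\ge0}^M$ is $\sigma_i(p)=\sup_{x\ge0}\{v_i(x)-p\cdot x\}\in[0,\infty]$. It is non-increasing and lower semicontinuous in $p$.

\begin{definition}[Valuation Classes]
A valuation $v$ with surplus function $\sigma$ is
\begin{itemize}
\item \emph{substitutes} if $\sigma(p\wedge p')+\sigma(p\vee p')\le\sigma(p)+\sigma(p')$ for all $p,p'$;
\item \emph{coverage} if it is a finite sum of functions $\min\{h,a\cdot x\}$ with $h\in[0,\infty]$ and $a\ge0$;
\item \emph{submodular} if $v(x\wedge y)+v(x\vee y)\le v(x)+v(y)$ for all $x,y$;
\item \emph{subadditive} if $v(x+y)\le v(x)+v(y)$ for all $x,y$ with disjoint supports.
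\end{itemize}
\end{definition}

The first condition is the usual dual form of gross substitutability~\cite{AM02,MS09}. It holds for linear, separable concave, budget-additive and unit-demand valuations. Substitutes valuations are submodular by conjugacy (see~\cite{Murota03}), coverage valuations are submodular, and submodular valuations are subadditive.

For reserve prices $r\ge0$, let $f_r(S,\omega)$ be the maximum of $\sum_{i\in S}(v_i(x_i)-r\cdot x_i)$ over allocations. Call $\omega$ \emph{positive} if all its coordinates are positive. In that case Slater's condition holds, and Lagrangian duality gives
\begin{equation}\label{eq:dual}
f_r(S,\omega)=\min_{p\ge r}\Bigl\{(p-r)\cdot\omega+\sum_{i\in S}\sigma_i(p)\Bigr\}.
\end{equation}
A minimizer $p$ for $r=0$ is a \emph{Walrasian price} of $(S,\omega)$. By complementary slackness, every optimal allocation satisfies $\sigma_i(p)=v_i(x_i)-p\cdot x_i\le v_i(x_i)$. Hence a Walrasian price satisfies
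\begin{equation}\label{eq:walras}
(\sigma_i(p))_{i\in S}\in U(S,\omega)\qquad\text{and}\qquad p\cdot\omega\le f(S,\omega).
\end{equation}

\begin{observation}\label{obs:positive}
To construct an anonymous monotone rule with given ratios, it suffices to do so for positive supplies.
\end{observation}
\begin{proof}
Given such a rule $u$, use $\lim_{\epsilon\downarrow0}u(N,\omega+\epsilon\one)$ for every $\omega$. The limit exists by RM, and it lies in $U(N,\omega)$ by compactness and continuity. Anonymity and monotonicity pass to the limit. So do the ratios, because $f(S,\omega+\epsilon\one)\to f(S,\omega)$ for every $S$.
\end{proof}

\section{Solidarity for Substitutes Valuations}\label{sec:subst}

In this section all valuations are substitutes. By Observation~\ref{obs:positive}, we assume that supplies are positive.

\begin{theorem}\label{thm:subst}
For substitutes valuations and without transfers:
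\begin{enumerate}
\item[(i)] there is an anonymous monotone $H_n$-SVF rule, and no rule has a smaller Shapley ratio;
\item[(ii)] there is an anonymous monotone rule that is $\frac{2\eu}{\eu-1}$-efficient.
\end{enumerate}
\end{theorem}

Equal division, $u_i=v_i(\omega/|N|)$, is also anonymous and monotone. Since $U(N,\omega)$ is convex, we may average the three rules and obtain a version of Moulin's theorem without money.

\begin{corollary}
For substitutes valuations, there is an anonymous monotone rule without transfers that is $9.5$-efficient and $3H_n$-SVF, and gives every agent $i$ at least $v_i(\omega/|N|)/3$.
\end{corollary}

\subsection{Monotonicity of Prices and Contributions}

\begin{lemma}\label{lem:statics}
Let $S\subseteq S'$, $\omega'\le\omega$ and $0\le r\le r'$.
\begin{enumerate}
\item[(a)] There is a least Walrasian price $p(S,\omega)$, and $p(S,\omega)\le p(S',\omega')$.
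\item[(b)] For $i\notin S'$, we have $f_{r'}(S'\cup\{i\},\omega')-f_{r'}(S',\omega')\le f_r(S\cup\{i\},\omega)-f_r(S,\omega)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L(p)=p\cdot\omega+\sum_{j\in S}\sigma_j(p)$, and define $L'$ in the same way from $(S',\omega')$. For all $p,p'\ge0$,
\begin{equation}\label{eq:lattice}
L(p\wedge p')+L'(p\vee p')\le L(p)+L'(p').
\end{equation}
For the linear terms, this follows from $(p\vee p')-p'=p-(p\wedge p')\ge0$ and $\omega'\le\omega$. For $j\in S$ it is the substitutes condition. For $j\in S'\setminus S$ it holds because $\sigma_j$ is non-increasing.

(a) By~\eqref{eq:lattice}, if $p$ minimizes $L$ and $p'$ minimizes $L'$, then $p\wedge p'$ minimizes $L$. The case $L'=L$ shows that the nonempty compact set of minimizers of $L$ is closed under $\wedge$, so it has a least element. Taking $p$ to be this element gives $p\le p\wedge p'\le p'$.

(b) Let $p$ minimize $L+\sigma_i$ over prices at least $r$, and let $p'$ minimize $L'$ over prices at least $r'$. Then $p\wedge p'\ge r$ and $p\vee p'\ge r'$. Adding $\sigma_i(p\vee p')\le\sigma_i(p)$ to~\eqref{eq:lattice} gives
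\[
\min_{\ge r}L+\min_{\ge r'}(L'+\sigma_i)\le\min_{\ge r}(L+\sigma_i)+\min_{\ge r'}L'.
\]
By~\eqref{eq:dual}, this is the claim.
\end{proof}

Let $\phi^r(N,\omega)\ge0$ be the Shapley value of the game $S\mapsto f_r(S,\omega)$ on $N$. A uniformly random order of $N'$ induces a uniformly random order of each subset $N$. Lemma~\ref{lem:statics}(b) therefore gives
\begin{equation}\label{eq:shapmono}
\phi_i^{r'}(N',\omega')\le\phi_i^r(N,\omega)\qquad\text{for }i\in N\subseteq N',\ \omega'\le\omega,\ r\le r'.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:subst}(i)]
Bei et al.~\cite[Section 3.1]{BLWZ26} prove that, for any concave valuations, there are bundles $\hat x_i$ with $v_i(\hat x_i)\ge\phi_i$ and $\sum_i\hat x_i\le H_{|N|}\,\omega$. By concavity, $\phi/H_{|N|}\in U(N,\omega)$. This defines an anonymous rule, which is monotone by~\eqref{eq:shapmono} with $r=r'=0$.

The lower bound is also from~\cite{BLWZ26}. Take one unit of one item and $v_i(x)=K^{-i}x$ for $i=1,\dots,n$. As $K\to\infty$ we have $\phi_i/v_i(1)\to1/i$. In the limit, agent $i$ needs an amount $1/(\alpha i)$, so $\alpha\ge H_n$.
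\end{proof}

\subsection{The Shapley Value with Reserve Prices}

In this lower bound, the price of the item passes through many scales as agents arrive, and each scale creates new claims. Reserve prices confine every item to a single scale. The next lemma shows that this removes the logarithm.

\begin{lemma}\label{lem:reserve}
Let $p$ be a Walrasian price of $(N,\omega)$, and let $r=p/\eu$. Then $\phi^r(N,\omega)\in2\cdot U(N,\omega)$.
\end{lemma}
\begin{proof}
We verify~\eqref{eq:sep}. Fix $\lambda\in\R_{>0}^N$, and let $W=\max_{w\in U(N,\omega)}\lambda\cdot w$. Let $q$ be a Walrasian price for the scaled valuations $\lambda_iv_i$. Then
\begin{equation}\label{eq:W}
W=q\cdot\omega+\sum_{i\in N}\lambda_i\,\sigma_i(q/\lambda_i).
\end{equation}
For $t>0$, define
\[
N_t=\{i\in N:\lambda_i>t\}\qquad\text{and}\qquad\rho^t=r\vee\bigl(p\wedge(q/t)\bigr).
\]
If $i\in N_t$, then $\rho^t\ge p\wedge(q/\lambda_i)$. The substitutes condition and $\sigma_i\ge0$ give $\sigma_i(\rho^t)\le\sigma_i(p)+\sigma_i(q/\lambda_i)$. Using~\eqref{eq:shapmono}, and then~\eqref{eq:dual} at the price $\rho^t\ge r$, we obtain
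\begin{equation}\label{eq:level}
\sum_{i\in N_t}\phi_i^r(N,\omega)\le f_r(N_t,\omega)\le(\rho^t-r)\cdot\omega+\sum_{i\in N_t}\bigl(\sigma_i(p)+\sigma_i(q/\lambda_i)\bigr).
\end{equation}

We now integrate over $t$. For an item $g$ with $p(g)>0$,
\[
\int_0^\infty\bigl(\rho^t(g)-r(g)\bigr)\,dt
=\int_{r(g)}^{p(g)}\bigl|\{t>0:q(g)/t>y\}\bigr|\,dy
=\int_{p(g)/\eu}^{p(g)}\frac{q(g)}{y}\,dy=q(g).
\]
If $p(g)=0$, the integral on the left is zero. Agent $i$ belongs to $N_t$ exactly when $t<\lambda_i$. Thus~\eqref{eq:level} gives
\[
\lambda\cdot\phi^r(N,\omega)\le q\cdot\omega+\sum_i\lambda_i\sigma_i(q/\lambda_i)+\sum_i\lambda_i\sigma_i(p).
\]
The first two terms add up to $W$ by~\eqref{eq:W}. The last term is at most $W$ by~\eqref{eq:walras}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subst}(ii)]
Define
\[
u(N,\omega)=\tfrac12\,\phi^{r}(N,\omega),\qquad\text{where } r=p(N,\omega)/\eu .
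\]
This vector is feasible by Lemma~\ref{lem:reserve}, and the rule is anonymous. If agents are added or the supply shrinks, the reserve prices weakly rise by Lemma~\ref{lem:statics}(a). By~\eqref{eq:shapmono}, every original agent's utility then weakly falls. So the rule is monotone. Finally,~\eqref{eq:walras} gives
\[
2\sum_i u_i=f_r(N,\omega)\ge f(N,\omega)-r\cdot\omega\ge(1-1/\eu)\,f(N,\omega).\qedhere
\]
\end{proof}

\paragraph{Remarks.}
The proof of part (ii) also works with a fixed priority order in place of the random order. The resulting rule is not anonymous, but it needs the welfare of only $n$ coalitions.

Theorem~\ref{thm:subst} also holds, in expectation, for lotteries over indivisible items with gross substitutes valuations. Extend a set function $v$ to bundles $x$ by maximizing $\E[v(B)]$ over random sets $B$ with $\Pr[g\in B]\le x(g)$ for all $g$. The extension has surplus $\max_B\{v(B)-p(B)\}$, which is submodular~\cite{AM02}. For every weight vector, the fractional welfare problem has an integral optimum~\cite{KC82,BM97}. Hence the game is unchanged and, by separation, every vector in $U(N,\omega)$ is attained by a lottery.

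\section{Shapley Value Fairness for Subadditive Valuations}\label{sec:subadd}

Without substitutability, a larger supply can raise prices and lower marginal contributions. We now determine how far the Shapley value is from every monotone rule.

\subsection{A Monotone Rule with Ratio $4\sqrt n$}

\begin{theorem}[Upper Bound]\label{thm:upper}
For subadditive valuations, there is an anonymous monotone rule without transfers that is $4\sqrt n$-SVF, and hence $4\sqrt n$-efficient.
\end{theorem}

We again assume that supplies are positive. Call prices $p\ge0$ \emph{admissible} for $(S,\omega)$ if $(\sigma_j(p))_{j\in S}\in U(S,\omega)$. For $S=\emptyset$, all prices are admissible. For $i\notin S$, define the \emph{optimistic contribution}
\[
\psi_i(S,\omega)=\sup\bigl\{v_i(x)-p\cdot x:\ 0\le x\le\omega,\ p\text{ is admissible for }(S,\omega)\bigr\}.
\]
Walrasian prices are admissible by~\eqref{eq:walras}, so $0\le\psi_i(S,\omega)\le v_i(\omega)$.

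\begin{lemma}\label{lem:psi}
We have $\psi_i(S,\omega)\ge f(S\cup\{i\},\omega)-f(S,\omega)$. Moreover, $\psi_i(S',\omega')\le\psi_i(S,\omega)$ whenever $S\subseteq S'$, $i\notin S'$ and $\omega'\le\omega$.
\end{lemma}
\begin{proof}
Let $p$ be a Walrasian price of $(S,\omega)$, and let $(x_j)$ be an optimal allocation for $S\cup\{i\}$. Since $v_j(x_j)\le\sigma_j(p)+p\cdot x_j$,
\[
f(S\cup\{i\},\omega)\le v_i(x_i)+\sum_{j\in S}\sigma_j(p)+p\cdot(\omega-x_i)=f(S,\omega)+v_i(x_i)-p\cdot x_i .
\]
This proves the first claim. The second holds because prices that are admissible for $(S',\omega')$ are admissible for $(S,\omega)$.
\end{proof}

The main step is to bound the optimistic contributions of all members of a coalition at once.

\begin{lemma}\label{lem:key}
For every set $T$ of $k$ agents with subadditive valuations,
\[
\bigl(\psi_i(T\setminus\{i\},\omega)\bigr)_{i\in T}\in2\sqrt k\cdot U(T,\omega).
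\]
\end{lemma}
\begin{proof}
Write $U=U(T,\omega)$. For each $i\in T$, take a bundle $x^i\le\omega$ and prices $p^i$ that are admissible for $(T\setminus\{i\},\omega)$. Since $U$ is compact and down-closed, it suffices to show that the vector $(v_i(x^i)-p^i\cdot x^i)_{i\in T}$ is dominated by a vector in $2\sqrt k\cdot U$. Define $s^i$ by $s^i_j=\sigma_j(p^i)$ for $j\ne i$ and $s^i_i=0$. Admissibility gives $s^i\in U$.

For each item $g$, rank the agents of $T$ by increasing price $p^i(g)$, with ties broken in a fixed way. Let $\theta=1/\sqrt k$, and let $Q\subseteq T$ contain each agent independently with probability $\theta$.

Fix an agent $j$. We split $x^j$ item by item. If no member of $Q$ is ranked before $j$ for item $g$, we put the amount $x^j(g)$ into a bundle $z^j$. Otherwise we put it into a bundle $x^{j,i}$, where $i$ is the first member of $Q$ in the ranking for $g$. Then
\[
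x^j=z^j+\sum_{i\in Q\setminus\{j\}}x^{j,i},
\]
the parts have disjoint supports, and $p^j\cdot x^{j,i}\ge p^i\cdot x^{j,i}$. By subadditivity,
\[
v_j(x^j)-p^j\cdot x^j\le v_j(z^j)+\sum_{i\in Q\setminus\{j\}}\bigl(v_j(x^{j,i})-p^i\cdot x^{j,i}\bigr)\le v_j(z^j)+\sum_{i\in Q}s^i_j .
\]
Let $\bar z^j=\E[z^j]$. Concavity gives $\E[v_j(z^j)]\le v_j(\bar z^j)\le v_j(\theta\bar z^j)/\theta$. Taking expectations, we get
\begin{equation}\label{eq:two}
v_j(x^j)-p^j\cdot x^j\le\sqrt k\cdot v_j(\theta\bar z^j)+\sqrt k\cdot\frac1k\sum_{i\in T}s^i_j .
\end{equation}

If $j$ has rank $d$ for item $g$, then $\bar z^j(g)=(1-\theta)^{d-1}x^j(g)$. Therefore
\[
\sum_{j\in T}\theta\bar z^j(g)\le\omega(g)\sum_{d=1}^k\theta(1-\theta)^{d-1}\le\omega(g),
\]
and so $(v_j(\theta\bar z^j))_{j\in T}\in U$. Also $\frac1k\sum_i s^i\in U$ by convexity. Hence the right-hand sides of~\eqref{eq:two} form a vector in $2\sqrt k\cdot U$.
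\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $n=|N|$ and $\Psi_i(N,\omega)=\E_\pi[\psi_i(S_i^\pi,\omega)]$. By Lemma~\ref{lem:psi}, $\Psi_i\ge\phi_i$. For $T\subseteq N$, let $\psi^T$ be the vector in Lemma~\ref{lem:key}, extended by zeros to $N$. If $i\in T$ and $|T|=k$, then $S_i^\pi\cup\{i\}=T$ with probability $\frac1k\binom nk^{-1}$. Thus
\[
\Psi=\sum_{k=1}^n\frac1k\binom nk^{-1}\sum_{|T|=k}\psi^T\ \in\ \Bigl(\sum_{k=1}^n\frac{2}{\sqrt k}\Bigr)\cdot U(N,\omega)\ \subseteq\ 4\sqrt n\cdot U(N,\omega).
\]
So $u=\Psi/(4\sqrt{|N|})$ is an anonymous $4\sqrt n$-SVF rule. The second claim of Lemma~\ref{lem:psi}, with the coupling of orders used for~\eqref{eq:shapmono}, shows that $\Psi_i$ weakly falls when agents are added or the supply shrinks. The denominator grows with $|N|$, so the rule is monotone.
\end{proof}

\subsection{Lower Bound for Coverage Valuations}

A single function $\min\{h,a\cdot x\}$ is substitutes. Sums of such functions already force the order $\sqrt n$.

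\begin{theorem}[Lower Bound]\label{thm:lower}
For coverage valuations, every $\alpha(n)$-SVF rule that is RM or PM has $\alpha(n)\ge\sqrt{n-1}/28$, even with transfers.
\end{theorem}
\begin{proof}
Since $\alpha(n)\ge1$, we may assume $n\ge5$. Let $q$ be the largest power of two with $q^2+1\le n$. There is an agent for each of the $q^2$ lines $j(t)=\mu_jt+\nu_j$ over the field $\F_q$. There are items $a_{t,y}$, $b_{\mu,t}$ and $c_{j,t}$, for all $t,y,\mu\in\F_q$ and all lines $j$. With $Z$ a uniformly random subset of $\F_q$, set
\begin{align*}
v_j(x)={}&\sum_{t\in\F_q}\min\bigl\{1,\ x(a_{t,j(t)})+x(b_{\mu_j,t})\bigr\}\\
&+4\,\E_Z\Bigl[\min\Bigl\{1,\ \sum_{t\in Z}x(b_{\mu_j,t})+\sum_{t\notin Z}x(c_{j,t})\Bigr\}\Bigr].
\end{align*}
This is a coverage valuation. The second term allows an item $c_{j,t}$ to steer agent $j$ towards $b_{\mu_j,t}$, after which she no longer needs $a_{t,j(t)}$. We use this to clear all competition from one chosen line.

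\medskip\noindent\emph{Clearing a line.}
Fix a line $\ell$. For $j\ne\ell$, let $t_j$ be the solution of $j(t)=\ell(t)$ if $\mu_j\ne\mu_\ell$, and let $t_j=\nu_j$ otherwise. Distinct lines of the same slope have distinct values $t_j$, so the items $b_{\mu_j,t_j}$ are all distinct. Call an item \emph{free} if it is $a_{t,\ell(t)}$ for some $t$ or $c_{j,t_j}$ for some $j\ne\ell$. Let $P_\ell(x)$ be twice the total amount of non-free items in $x$. We claim that
\begin{equation}\label{eq:steer}
v_j(x)\le3+P_\ell(x)\qquad\text{for all }j\ne\ell\text{ and all }x.
\end{equation}

In the first sum, bound the term $t=t_j$ by $1$, and every other term by its linear part. These linear parts contain no free item, because $j(t)\ne\ell(t)$ for $t\ne t_j$. In the expectation, bound the minimum by $1$ if $t_j\notin Z$, and by its linear part otherwise. The second term of $v_j$ is then at most
\[
2+2x(b_{\mu_j,t_j})+\sum_{t\ne t_j}\bigl(x(b_{\mu_j,t})+x(c_{j,t})\bigr).
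\]
Adding the two bounds proves~\eqref{eq:steer}. Equality holds, with value $5$, for the bundle consisting of one unit each of $b_{\mu_j,t_j}$ and $c_{j,t_j}$.

\medskip\noindent\emph{The instances.}
We define a base instance $I$, and for each line $\ell$ an instance $I_\ell$ that contains all lines and one linear agent $o$.
\begin{itemize}
\item For RM, agent $o$ has value $2$ per unit of each $b$-item and no value for other items. Instance $I$ has all lines, agent $o$ and supply $\one$. We obtain $I_\ell$ from $I$ by removing the non-free $a$-items and $c$-items.
\item For PM, instance $I$ has all lines and supply $\one$. We obtain $I_\ell$ from $I$ by adding an agent $o$ with valuation $P_\ell$.
\end{itemize}
In either case the axiom gives $u_\ell(I)\ge u_\ell(I_\ell)$, and $v_o=P_\ell$ on the bundles available in $I_\ell$.

Let $\omega^\ell$ be the supply of $I_\ell$, and let $S$ be a set of lines with $\ell\notin S$. By~\eqref{eq:steer}, $f(S\cup\{o\},\omega^\ell)\le3|S|+P_\ell(\omega^\ell)$. This bound is attained by giving $b_{\mu_j,t_j}$ and $c_{j,t_j}$ to each $j\in S$, and the remaining non-free items to $o$. That allocation leaves the items $a_{t,\ell(t)}$ unused, and they are worth $q$ to $\ell$. Hence $\ell$ contributes at least $q$ whenever $o$ arrives before her, and $\phi_\ell(I_\ell)\ge q/2$.

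The optimal welfare of $I$ is at most $7q^2$. Indeed, the second terms of the line valuations total at most $4q^2$. Outside these terms, each of the $q^2$ $a$-items yields at most $1$, and each of the $q^2$ $b$-items yields at most $2$. Therefore
\[
q^2\cdot\frac{q}{2\alpha(n)}\le\sum_\ell u_\ell(I)\le7q^2 ,
\]
and $\alpha(n)\ge q/14\ge\sqrt{n-1}/28$.
\end{proof}

\section{Efficiency of Monotone Rules beyond Substitutes}\label{sec:welfare}

For substitutes, asking only for welfare improves the ratio from $H_n$ to a constant. In this section we show that the welfare ratio stays polynomial on the larger domains. Both theorems apply to rules without transfers and to monotone rules with transfers, since all of these pass the stand-alone test.

\subsection{Subadditive Valuations}

\begin{theorem}\label{thm:sub-welfare}
For subadditive valuations, every $\alpha(n)$-efficient RM rule with transfers that passes the stand-alone test has $\alpha(n)\ge\sqrt n/8$.
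\end{theorem}
\begin{proof}
We may assume $n\ge4$. Let $q$ be the largest power of two with $q^2\le n$, and let $h=q^2/2$. The agents are again the $q^2$ lines. The items $(c,t,y)$ are the points of $h$ copies of the plane $\F_q^2$, indexed by $c\in\{1,\dots,h\}$. An agent divides one unit of effort among the copies:
\[
v_j(x)=\max\Bigl\{\sum_{c=1}^h\sum_{t\in\F_q}\min\{\tau_c,\ x(c,t,j(t))\}:\ \tau\ge0,\ \sum_c\tau_c=1\Bigr\}.
\]
The objective is jointly concave in $(\tau,x)$, and it is subadditive in $x$ for each $\tau$. Hence $v_j$ is concave and subadditive.

Choose distinct lines $\ell_1,\dots,\ell_h$ uniformly at random. In each copy $c$, let $\omega$ supply one unit of each point of $\ell_c$ and nothing else. Then $f(N,\omega)\ge hq$. A line that was not chosen meets each $\ell_c$ at most once, so its value for $\omega$ is at most $\sum_c\tau_c=1$. By~\eqref{eq:standalone}, these $h$ lines receive total utility at most $h$.

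Now fix $c$ and condition on $(\ell_d)_{d\ne c}$. Let $\omega^c\ge\omega$ be obtained by supplying one unit of every point of copy $c$. This supply does not depend on $\ell_c$, which is uniform in the set $T$ of the $h+1$ remaining lines. Under $\omega^c$, the value of an agent in $T$ is at most $1$ plus the amount that she receives from copy $c$. Thus $f(T,\omega^c)\le|T|+q^2\le3|T|$. By RM and~\eqref{eq:standalone},
\[
\E[u_{\ell_c}(N,\omega)]\le\E[u_{\ell_c}(N,\omega^c)]\le3 .
\]
The expected total utility under $\omega$ is therefore at most $4h$. So $\alpha(n)\ge q/4\ge\sqrt n/8$.
\end{proof}

\subsection{Coverage Valuations}

The previous construction relies on each agent having to choose between the copies. Submodularity rules out such a choice, so coverage valuations need a different argument.

\begin{theorem}\label{thm:cov-welfare}
There is a constant $\delta>0$ with the following property. For coverage valuations, every $\alpha(n)$-efficient rule with transfers that is RM or PM and passes the stand-alone test has $\alpha(n)=\Omega(n^\delta)$.
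\end{theorem}

We start from a small example in which welfare maximization is not monotone. Its valuations are sums of square roots of linear forms. For such valuations, optimal allocations and their supporting prices both multiply under tensor products, and so does the loss.

\begin{proof}
\emph{The base example.}
There are three items, with amounts $(x,y,w)$, and four agents:
\[
v_1=4\sqrt x,\qquad v_2=3\sqrt{x+y}+5\sqrt{y+w},\qquad v_3=6\sqrt y,\qquad v_4=50\sqrt w .
\]
We define two instances $(N^z,\omega^z)$ for $z\in\{0,1\}$. Let $N^1=\{1,2,3\}$ and $\omega^1=(25,25,625)$. For RM, let $N^0=N^1$ and $\omega^0=(25,25,0)$. For PM, let $N^0=\{1,2,3,4\}$ and $\omega^0=\omega^1$. The table below lists allocations $x_i^z$, their values $b_i^z=v_i(x_i^z)$, and twice the gradients of the valuations at these bundles.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
$i$ & $x_i^0$ & $b_i^0$ & $2\nabla v_i(x_i^0)$ & $x_i^1$ & $b_i^1$ & $2\nabla v_i(x_i^1)$\\
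\midrule
1 & $(25,0,0)$ & 20 & $(4/5,0,0)$ & $(16,0,0)$ & 16 & $(1,0,0)$\\
2 & $(0,16,0)$ & 32 & $(3/4,2,5/4)$ & $(9,0,625)$ & 134 & $(1,6/5,1/5)$\\
3 & $(0,9,0)$ & 18 & $(0,2,0)$ & $(0,25,0)$ & 30 & $(0,6/5,0)$\\
4 (PM) & $(0,0,625)$ & 1250 & $(0,0,2)$ & & &\\
\bottomrule
\end{tabular}
\end{center}
Let $p^0=(4/5,2,2)$ and $p^1=(1,6/5,1/5)$. In both cases,
\begin{equation}\label{eq:base}
\sum_{i\in N^z}x_i^z=\omega^z,\qquad2\nabla v_i(x_i^z)\le p^z,\qquad F^z:=\sum_{i\in N^z}b_i^z=p^z\cdot\omega^z .
\end{equation}
Put $B=F^0+F^1$, which equals $250$ for RM and $1500$ for PM.

The value of agent 1 falls from $20$ to $16$ as $z$ goes from $0$ to $1$, while the axiom forbids a fall. To use this, let $\lambda_1^0=8/9$ and $\lambda_1^1=10/9$, and let $\lambda_i^z=1$ for $i\ne1$. Then
\begin{equation}\label{eq:gap}
\sum_{z}\sum_{i\in N^z}(\lambda_i^z)^2b_i^z=B-36+\frac{20\cdot64+16\cdot100}{81}=B-\frac49 .
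\end{equation}

\medskip\noindent\emph{Tensor powers.}
Let $s=\lfloor\log_4n\rfloor$, which we may assume is at least $1$. The new items are the elements of $\{1,2,3\}^s$. Write the base valuations as $v_i(x)=\sum_{k\in K_i}c_k\sqrt{a_k\cdot x}$. For a sequence $\bi=(i_1,\dots,i_s)$ of base agents, define
\[
v_{\bi}(x)=\sum_{\kappa\in K_{i_1}\times\dots\times K_{i_s}}c_\kappa\sqrt{a_\kappa\cdot x},
\qquad c_\kappa=\prod_tc_{\kappa_t},\qquad a_\kappa=\bigotimes_ta_{\kappa_t}.
\]
For each state $\bz\in\{0,1\}^s$, take the agents $N^{\bz}=\prod_tN^{z_t}$ and the supply $\omega^{\bz}=\bigotimes_t\omega^{z_t}$. There are at most $n$ agents. Define $x_{\bi}^{\bz}$ and $p^{\bz}$ as tensor products, and $b_{\bi}^{\bz}$, $\lambda_{\bi}^{\bz}$ and $F^{\bz}$ as products, of the corresponding base quantities.

The bundles $x_{\bi}^{\bz}$ sum to $\omega^{\bz}$ and have values $b_{\bi}^{\bz}$. Hence
\begin{equation}\label{eq:opt-low}
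f(N^{\bz},\omega^{\bz})\ge F^{\bz}.
\end{equation}
For an upper bound, fix $\bi\in N^{\bz}$ and put $y_\kappa=a_\kappa\cdot x_{\bi}^{\bz}>0$. The Cauchy--Schwarz inequality gives
\[
v_{\bi}(x)^2\le\Bigl(\sum_\kappa c_\kappa\sqrt{y_\kappa}\Bigr)\Bigl(\sum_\kappa\frac{c_\kappa}{\sqrt{y_\kappa}}\,a_\kappa\cdot x\Bigr)\le b_{\bi}^{\bz}\,(p^{\bz}\cdot x).
\]
The second step uses $\sum_\kappa c_\kappa a_\kappa/\sqrt{y_\kappa}=\bigotimes_t2\nabla v_{i_t}(x_{i_t}^{z_t})\le p^{\bz}$, which follows from~\eqref{eq:base}. Since $p^{\bz}\cdot\omega^{\bz}=F^{\bz}$, a second application of Cauchy--Schwarz gives
\begin{equation}\label{eq:opt-up}
f(T,\omega^{\bz})\le\Bigl(F^{\bz}\sum_{\bi\in T}b_{\bi}^{\bz}\Bigr)^{1/2}\qquad\text{for all }T\subseteq N^{\bz}.
\end{equation}

To obtain coverage valuations, replace the square root by its piecewise linear interpolation at $0$ and at the finitely many numbers $y_\kappa$ that occur over all agents and states. Keep it constant after the last of these points. The new function is a finite nonnegative combination of functions $\min\{h,\cdot\}$. It is at most the square root, and it agrees with the square root at every $y_\kappa$. So~\eqref{eq:opt-low} and~\eqref{eq:opt-up} remain true, and we use no other property of the valuations.

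\medskip\noindent\emph{The loss.}
Let $u_{\bi}^{\bz}$ be the utility that the rule assigns to $\bi$ in state $\bz$. If $i_t=1$, then changing $z_t$ from $0$ to $1$ does not affect whether $\bi$ is present. By the axiom, it does not lower her utility. The weights $(8/9,10/9)$ move weight from $z_t=0$ to $z_t=1$. Applying this one coordinate at a time, we get
\begin{equation}\label{eq:tilt}
\sum_{\bz}\sum_{\bi\in N^{\bz}}u_{\bi}^{\bz}\le\sum_{\bz}\sum_{\bi\in N^{\bz}}\lambda_{\bi}^{\bz}u_{\bi}^{\bz}.
\end{equation}
In a fixed state, the weights $\lambda_{\bi}^{\bz}$ take at most $(s+1)^2$ values. Apply~\eqref{eq:standalone} and~\eqref{eq:opt-up} to each class of agents with equal weight, and then Cauchy--Schwarz over the classes:
\[
\sum_{\bi\in N^{\bz}}\lambda_{\bi}^{\bz}u_{\bi}^{\bz}\le(s+1)\Bigl(F^{\bz}\sum_{\bi\in N^{\bz}}(\lambda_{\bi}^{\bz})^2b_{\bi}^{\bz}\Bigr)^{1/2}.
\]
We have $\sum_{\bz}F^{\bz}=B^s$, and~\eqref{eq:gap} gives $\sum_{\bz}\sum_{\bi}(\lambda_{\bi}^{\bz})^2b_{\bi}^{\bz}=(B-4/9)^s$. Combining~\eqref{eq:opt-low} and~\eqref{eq:tilt} with Cauchy--Schwarz over the states, we conclude that
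\[
\frac{B^s}{\alpha(n)}\le(s+1)\,B^{s/2}\,(B-4/9)^{s/2}.
\]
Thus $\alpha(n)\ge(1-\frac4{9B})^{-s/2}/(s+1)$. Since $B\le1500$, the theorem holds with $\delta=10^{-4}$.
\end{proof}

\section{General Concave Valuations}\label{sec:concave}

We finally consider the full domain of~\cite{BLWZ26}, which allows complements.

\begin{theorem}\label{thm:concave}
For concave valuations, equal division is monotone, $n$-SVF and $n$-efficient. The following lower bounds hold with three items, even with transfers.
\begin{enumerate}
\item[(i)] Every RM rule that is $\alpha(n)$-SVF has $\alpha(n)\ge n$.
\item[(ii)] Every RM rule that is $\alpha(n)$-efficient and passes the stand-alone test has $\alpha(n)\ge n$.
\item[(iii)] Every PM rule that is $\alpha(n)$-SVF has $\alpha(n)\ge(n-1)/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Equal division is monotone, and $v_i(\omega/n)\ge v_i(\omega)/n\ge\phi_i/n$.

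For the lower bounds, take $K>2$. For $k=1,\dots,n$, let
\[
v_k(x,y,w)=\min\{x,\ K^{-k}y,\ K^kw\},\qquad\omega^k=(1,K^k,K^{-k}).
\]
Then $v_j(\omega^k)=K^{-|j-k|}$. The supply $\omega=(1,K^n,K^{-1})$ dominates every $\omega^k$. Because of the first item, these agents have optimal welfare at most $1$ under $\omega$.

Under $\omega^k$, the optimal welfare is $1$, and each agent other than $k$ has value at most $1/K$ for the whole supply. In case (i), this gives $\phi_k(N,\omega^k)\ge1-n/K$. In case (ii), the other agents receive at most $n/K$ in total. In both cases $u_k(N,\omega^k)\ge1/\alpha(n)-n/K$. By RM,
\[
1\ge\sum_ku_k(N,\omega)\ge n/\alpha(n)-n^2/K .
\]
Letting $K\to\infty$ proves (i) and (ii).

For (iii), start with agents $1,\dots,n-1$ and supply $\omega$. For a fixed $k$, add an agent $o$ with valuation $v_o=K^{-k-1}y+K^{k-1}w$. Then $v_j\le v_o$ for all $j\ne k$. So every coalition that contains $o$ but not $k$ has optimal welfare $v_o(\omega)$. Moving the bundle $\omega^k$ from $o$ to $k$ gains $1-2/K$, and hence $\phi_k\ge(1-2/K)/2$. By PM, agent $k$ receives at least $(1-2/K)/(2\alpha(n))$ in the instance without $o$. Summing over $k$ and letting $K\to\infty$ proves (iii).
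\end{proof}

\section{Conclusion}

Moulin's theorem assumes both money and substitutability, and the two assumptions have very different weight. Without money, monotone rules for substitutes lose only a constant factor in welfare. Without substitutability, they lose a polynomial factor already for coverage valuations, whether or not money is available. For Shapley value fairness, the optimal ratios of monotone rules without transfers are $H_n$, $\Theta(\sqrt n)$ and $n$ on the substitutes, subadditive and concave domains.

Several questions remain open. We have not determined the exponent of the welfare ratio for coverage and submodular valuations, where our lower bound is far from the upper bound. The best constant for substitutes is also unknown. The rule of Theorem~\ref{thm:upper} involves a non-convex optimization problem, and we do not claim that it can be computed in polynomial time. Finally, our rules may discard goods, and it would be interesting to know whether the same ratios can be achieved by rules that allocate everything.

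\end{document}
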